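# Large Margin Multi-Category Classifiers of Natarajan Dimension $d$ Can Require $\Omega(d\log\log\log Q)$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteed risks based on the margin Natarajan dimension deteriorate with the number $Q$ of categories, even when that dimension is fixed. Some deterioration is known to affect every learning algorithm. However, the proof of this fact goes through the theory of hyperbolic Coxeter groups and provides no rate.

In this paper, a rate is obtained by elementary means. For $d\ge1$, $t\ge2$ and $Q\ge2^{(4t)^{2^{t-1}}}$, we exhibit a class whose margin Natarajan dimension is $d$ at every scale $\gamma\le1/2$. Its minimax risk on separable problems is at least of order $dt/m$ for all sample sizes $m\ge dt$. The factor $t$ can thus be of order $\log\log\log Q$. Replacing the Natarajan dimension with another $\gamma$-$\Psi$-dimension does not remove the discrepancy. A counting argument shows that the factor is at most of order $\log\log Q$, and the gap between the two bounds is left open.

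The construction counts, modulo a prime, the occurrences of colored trees in a word. It also yields $(t-1)$-dimensional flag complexes with no induced square, nonzero top homology, and a number of vertices that is triply exponential in $t$.

**Keywords:** multi-class discriminant analysis, large margin classifiers, generalized VC dimensions, Natarajan dimension, pseudo-cubes, minimax lower bounds

## 1. Introduction

For dichotomies, the VC dimension does more than decide learnability: it gives the order of the minimax risk. The $\Psi$-dimensions of Ben-David et al. (1995) extend it to classifiers with values in $[\![1,Q]\!]$, and the $\gamma$-$\Psi$-dimensions of Guermeur (2007) extend it to classifiers with values in $\mathbb R^Q$. The latter theory singles out the margin Natarajan dimension, which mirrors the one-against-one decomposition and can therefore be estimated with bi-class tools. Its master theorem (Guermeur, 2007, Theorem 40) involves $Q$ in addition to this dimension, and so do its refinements (Guermeur, 2020). This raises the question of how much of the dependence on $Q$ belongs to the learning problem itself.

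For empirical risk minimization, a factor $\log Q$ can be necessary (Daniely et al., 2015), but other algorithms may do much better (Daniely and Shalev-Shwartz, 2014). Brukhim et al. (2022) proved that even the best algorithm cannot dispense with $Q$, by showing that there are pseudo-cubes of every dimension whose Natarajan dimension is one. They derived these from the construction by Januszkiewicz and Świątkowski (2003) of hyperbolic Coxeter groups of large dimension, and gave no bound on the number of categories. To our knowledge, the size estimates available for complexes of this kind are towers of exponentials whose height grows with the dimension (Constantinescu et al., 2019, building on Osajda, 2013). An estimate of that form can only give a factor of order $\log^*Q$.

We give a direct construction of such pseudo-cubes, with triply exponentially many categories. It has three consequences.

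- For classes of margin Natarajan dimension $d$, the minimax risk on separable problems can be as large as $\Omega(d\log\log\log Q/m)$, once $m$ exceeds the numerator (Theorem 12).
- Every nontrivial $\gamma$-$\Psi$-dimension ranks some pair of classes in the wrong order, with risks that differ by a factor $\Omega(\log\log\log Q)$ (Theorem 13).
- The existence theorem of Januszkiewicz and Świątkowski receives a short proof, with a triply exponential size bound (Theorem 16).

These are worst-case results over classes of functions. They do not concern a particular model such as the multi-class SVMs.

Section 2 sets up the framework. Section 3 defines the class and proves the identity on which everything rests. Its Natarajan dimension is computed in Section 4. Section 5 derives the lower bounds and compares them with an upper bound. Section 6 studies the associated simplicial complex, and Section 7 concludes.

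## 2. Minimax Risk and Generalized VC Dimensions

We adopt the setting of Guermeur (2007). To avoid questions of measurability, the domain $\mathcal X$ is assumed to be finite or countable.

### 2.1 The Learning Problem

Let $\mathcal G$ be a class of functions $g=(g_k)_{1\le k\le Q}$ from $\mathcal X$ into $\mathbb R^Q$, with $\sum_kg_k=0$. The margin operator is given by
$$\Delta g_k(x)=\tfrac12\Big(g_k(x)-\max_{l\ne k}g_l(x)\Big).$$
For $\gamma>0$, a distribution $P$ on $\mathcal X\times[\![1,Q]\!]$ is *$\gamma$-separable* if some $g\in\mathcal G$ satisfies $\Delta g_Y(X)\ge\gamma$ almost surely.

**Definition 1 (Minimax risk)** *For $m\ge1$, let*
$$\mathcal E_m(\mathcal G,\gamma)=\inf_{\hat f}\ \sup_P\ \mathbb P\big(\hat f(X)\ne Y\big).$$
*The supremum is over the $\gamma$-separable distributions. The infimum is over all algorithms, possibly randomized, that build a function $\hat f:\mathcal X\to[\![1,Q]\!]$ from $m$ independent copies of $(X,Y)\sim P$.*

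The function $\hat f$ is not required to come from $\mathcal G$.

### 2.2 Capacity Measures

Let $\Psi$ be a family of maps from $[\![1,Q]\!]$ into $\{-1,1,*\}$. A class $\mathcal F$ of $[\![1,Q]\!]$-valued functions *$\Psi$-shatters* $\{x_1,\dots,x_n\}$ if there are $\psi_1,\dots,\psi_n\in\Psi$ such that every vector of $\{-1,1\}^n$ equals $(\psi_i(f(x_i)))_i$ for some $f\in\mathcal F$. The largest such $n$ is $\Psi\text{-dim}(\mathcal F)$.

The *Natarajan dimension*, $\text{N-dim}(\mathcal F)$, corresponds to the maps that take each of the values $1$ and $-1$ exactly once. In that case, shattering means that two categories can be chosen at each point so that all $2^n$ combinations occur.

**Definition 2 ($\gamma$-$\Psi$-dimension, Guermeur, 2007)** *$\Psi\text{-dim}(\Delta\mathcal G,\gamma)$ is the largest $n$ for which there are distinct points $x_i$, maps $\psi_i\in\Psi$ and biases $b_i\in\mathbb R$, $1\le i\le n$, with the following property. For every $s\in\{-1,1\}^n$, there are $g\in\mathcal G$ and categories $k_i$ such that*
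$$\forall i\in[\![1,n]\!],\qquad\psi_i(k_i)=s_i\quad\text{and}\quad\Delta g_{k_i}(x_i)-s_ib_i\ge\gamma .$$
*For the Natarajan family, this is the margin Natarajan dimension $\text{N-dim}(\Delta\mathcal G,\gamma)$.*

**Definition 3 (Pseudo-cube, Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022)** *A nonempty finite class $\mathcal F$ on $n$ points is a* pseudo-cube of dimension $n$ *if, for every $f\in\mathcal F$ and every point $x$, some $f'\in\mathcal F$ differs from $f$ at $x$ and nowhere else.*

To a $[\![1,Q]\!]$-valued function $f$ we associate the scores $g^f_k(x)=\mathbb 1_{\{f(x)=k\}}-1/Q$, and we set $\mathcal G_{\mathcal F}=\{g^f:f\in\mathcal F\}$.

**Lemma 4** *For every $\Psi$ and every $\gamma\in(0,1/2]$, $\Psi\text{-dim}(\Delta\mathcal G_{\mathcal F},\gamma)=\Psi\text{-dim}(\mathcal F)$.*

**Proof** The value $\Delta g^f_k(x)$ is $1/2$ if $k=f(x)$, and $-1/2$ otherwise. A set shattered by $\mathcal F$ therefore satisfies Definition 2 with zero biases. Conversely, both signs occur at each point in Definition 2, so that $|b_i|\le1/2-\gamma$. The inequality $\Delta g^f_{k_i}(x_i)-s_ib_i\ge\gamma$ then forces $k_i=f(x_i)$. ■

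The second margin operator of Guermeur (2007), $\Delta^*$, coincides with $\Delta$ on these classes. Our lower bounds thus hold for both operators.

## 3. Counting Colored Trees in a Word

Fix an integer $t\ge2$ and a prime $q$. The elements of $[\![1,t]\!]$ serve at once as the points of the domain, as colors, and as the letters of an alphabet.

### 3.1 Admissible Trees

A *colored tree* is a nonempty finite tree whose vertices have colors in $[\![1,t]\!]$. A *subtree* is a nonempty connected subgraph.

**Definition 5 (Admissible tree)** *A colored tree is* admissible *if, for every $s$, each of its subtrees that uses exactly $s$ colors has at most $2^{s-1}$ vertices. We denote by $\mathcal R_j$ the set of rooted admissible trees, up to isomorphism, whose root has color $j$.*

Subtrees of admissible trees are admissible. The case $s=1$ shows that adjacent vertices have different colors. An admissible tree has at most $2^{t-1}$ vertices, and there are at most $4^{n-1}$ uncolored rooted trees with $n$ vertices. Hence
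$$|\mathcal R_j|\le\sum_{n=1}^{2^{t-1}}(4t)^{n-1}\le N_t,\qquad\text{where } N_t=(4t)^{2^{t-1}}.\tag{1}$$
Although finite, the family is closed under the following operation.

**Lemma 6 (Joining)** *Let $\alpha$ and $\beta$ be disjoint admissible trees. Let $u$ be a vertex of $\alpha$ whose color does not occur in $\beta$, and $v$ a vertex of $\beta$ whose color does not occur in $\alpha$. Then the tree obtained by adding the edge $uv$ is admissible.*

**Proof** Only the subtrees containing the edge $uv$ need to be checked. Suppose that such a subtree uses $s$ colors. Its part in $\alpha$ misses the color of $v$, and its part in $\beta$ misses the color of $u$. Each part thus uses at most $s-1$ colors and has at most $2^{s-2}$ vertices. ■

### 3.2 The Class of Functions

Let $w$ be a finite word over $[\![1,t]\!]$, possibly empty, and let $\rho$ be a rooted admissible tree. A *placement* of $\rho$ in $w$ is a map $p$ from the vertices of $\rho$ to the positions of $w$ such that:

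- the letter at position $p(v)$ is the color of $v$;
- $p(v)<p(v')$ whenever $v$ is a child of $v'$.

The map need not be injective. Let $c_\rho(w)\in\mathbb F_q$ be the number of placements modulo $q$. By convention, $c_\emptyset(w)=1$.

**Definition 7 (The class $\mathcal F_{t,q}$)** *For each word $w$, let $f_w$ be the function on $[\![1,t]\!]$ given by*
$$f_w(j)=\big(c_\rho(w)\big)_{\rho\in\mathcal R_j}\in\mathbb F_q^{\mathcal R_j}.$$
*The class $\mathcal F_{t,q}$ is the set of all these functions.*

By (1), at most $q^{N_t}$ values occur at each point. Numbering them point by point, we regard $\mathcal F_{t,q}$ as a $[\![1,Q]\!]$-valued class for any $Q\ge q^{N_t}$.

**Lemma 8** *For every word $w$ and every letter $j$, the functions $f_w,f_{wj},\dots,f_{wj^{q-1}}$ agree outside $j$ and take $q$ distinct values at $j$. In particular, $\mathcal F_{t,q}$ is a pseudo-cube of dimension $t$.*

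**Proof** Only the root of a tree can be placed at the last position of a word. Thus $c_\rho(wj)=c_\rho(w)$ if $\rho\notin\mathcal R_j$, whereas
$$\forall\rho\in\mathcal R_j,\qquad c_\rho(wj)=c_\rho(w)+\prod_{\rho'}c_{\rho'}(w),\tag{2}$$
where $\rho'$ ranges over the trees hanging from the children of the root. For the one-vertex tree the product is empty, so this coordinate increases by one each time $j$ is appended. ■

### 3.3 Changing the Root

The values of $f_w$ at two points are linked, because the same tree can be rooted at vertices of either color.

Let $\tau$ be an admissible tree, let $u$ and $v$ be two of its vertices, possibly equal, and let $u=v_0,v_1,\dots,v_\ell=v$ be the path between them. For $1\le r\le\ell$, deleting the edge $v_{r-1}v_r$ splits $\tau$ into a tree $A_r$, which we root at $u$, and a tree $B_r$, which we root at $v$. We also set
$$A_0=\emptyset,\quad B_0=(\tau,v),\qquad A_{\ell+1}=(\tau,u),\quad B_{\ell+1}=\emptyset,$$
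where $(\tau,u)$ denotes $\tau$ rooted at $u$.

**Lemma 9 (Change of root)** *For every word $w$,*
$$\sum_{r=0}^{\ell+1}(-1)^r\,c_{A_r}(w)\,c_{B_r}(w)=0.\tag{3}$$

**Proof** Consider the maps $p$ from the vertices of $\tau$ to the positions of $w$ that respect the colors and that, on every edge outside the path, give the smaller position to the endpoint farther from the path. For $0\le r\le\ell$, let $n_r$ be the number of these maps that satisfy
$$p(v_0)>\dots>p(v_r)\quad\text{and}\quad p(v_r)<\dots<p(v_\ell).$$
The trees $B_0$ and $A_{\ell+1}$ have $n_0$ and $n_\ell$ placements respectively.

For $1\le r\le\ell$, a placement of $A_r$ together with a placement of $B_r$ is exactly a map of the above kind with
$$p(v_0)>\dots>p(v_{r-1})\quad\text{and}\quad p(v_r)<\dots<p(v_\ell).$$
The vertices $v_{r-1}$ and $v_r$ have different colors, hence different positions. The case $p(v_{r-1})<p(v_r)$ accounts for $n_{r-1}$ maps, and the opposite case for $n_r$ maps. The left-hand side of (3) is therefore the residue of
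$$n_0+\sum_{r=1}^{\ell}(-1)^r(n_{r-1}+n_r)+(-1)^{\ell+1}n_\ell=0.\qquad■$$

If $u$ has color $j$ and $v$ has color $i$, then (3) involves only the coordinates of $f_w(j)$ and $f_w(i)$.

## 4. Natarajan Dimension of the Class

### 4.1 Main Combinatorial Result

**Theorem 10** *For every $t\ge2$ and every prime $q$, the class $\mathcal F_{t,q}$ is a pseudo-cube of dimension $t$, takes at most $q^{N_t}$ values at each point, and has Natarajan dimension one.*

**Proof** In view of (1) and Lemma 8, it remains to show that no two distinct points $j$ and $i$ are shattered. Suppose that there are values $y\ne y'$ at $j$ and values $z\ne z'$ at $i$ such that all four combinations occur.

Choose $\alpha\in\mathcal R_j$ with $y_\alpha\ne y'_\alpha$, having as few vertices as possible. We claim that the color $i$ does not occur in $\alpha$. Otherwise, apply Lemma 9 to $\alpha$, with $u$ its root and $v$ a vertex of color $i$. Write (3) for a word realizing $(y,z)$ and for a word realizing $(y',z)$, and subtract. For $r\le\ell$, the tree $A_r$ is empty or smaller than $\alpha$, so the corresponding terms cancel. The remaining term gives $y_\alpha=y'_\alpha$, a contradiction.

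In the same way, there is $\beta\in\mathcal R_i$ with $z_\beta\ne z'_\beta$ in which the color $j$ does not occur.

Join the root $u$ of $\alpha$ to the root $v$ of $\beta$. The resulting tree $\tau$ is admissible by Lemma 6. Applied with $\ell=1$, Lemma 9 gives
$$y_{(\tau,u)}+z_{(\tau,v)}=y_\alpha z_\beta,$$
and likewise for the three other combinations. Add the equations for $(y,z)$ and $(y',z')$, and subtract those for $(y,z')$ and $(y',z)$. This yields
$$0=(y_\alpha-y'_\alpha)(z_\beta-z'_\beta),$$
which is impossible in the field $\mathbb F_q$. ■

**Example 11** *For $t=q=2$, the admissible trees are the two single vertices and the edge. The class consists of the pairs $\big((a,b),(a',b')\big)$ of elements of $\mathbb F_2^2$ such that $b+b'=aa'$. These pairs are the edges of a cycle of length eight.*

### 4.2 Discussion

The coordinates $c_\rho$ have classical relatives. For paths rooted at an endpoint, they are the subword counts of the expansion of Magnus (1935). For general trees, they are discrete versions of the iterated integrals of Chen (1957), in the tree-indexed form of Butcher (1972) and Gubinelli (2010). Identity (3) is a repeated summation by parts.

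The specific ingredient is the truncation of Definition 5. Each joined tree rules out some shattered pairs, but its coordinates could in turn create new ones. The process stops because a smallest tree distinguishing $y$ from $y'$ cannot contain the color of the other point. Every join that is needed therefore increases the number of colors.

## 5. Lower Bounds on the Minimax Risk

Let $Q_t=2^{N_t}$. Since
$$\log_2\log_2\log_2Q_t=t-1+\log_2\log_2(4t),$$
the largest $t$ such that $Q_t\le Q$ is $(1+o(1))\log_2\log_2\log_2Q$.

By the *product* of several classes, we mean the class on the disjoint union of their domains obtained by choosing one function on each block.

### 5.1 The Margin Natarajan Dimension

**Theorem 12** *Let $d\ge1$, $t\ge2$ and $Q\ge Q_t$. There is a finite class $\mathcal G$ of functions from a set of $dt$ points into $[-1,1]^Q$ such that, for every $\gamma\in(0,1/2]$ and every $m\ge dt$,*
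$$\text{N-dim}(\Delta\mathcal G,\gamma)=d\qquad\text{and}\qquad\mathcal E_m(\mathcal G,\gamma)\ge\frac{dt-1}{2e\,(m+1)}.$$

**Proof** Let $\mathcal F$ be the product of $d$ copies of $\mathcal F_{t,2}$, and let $\mathcal G=\mathcal G_{\mathcal F}$. By Theorem 10, $\mathcal F$ is a pseudo-cube of dimension $dt$, and it shatters exactly the sets with at most one point in each block. Lemma 4 gives the first assertion.

The second follows from the usual averaging argument. Give mass $1/(m+1)$ to each of $dt-1$ points, and the remaining mass to the last point. Draw $f$ uniformly from $\mathcal F$ and set $Y=f(X)$. Each resulting distribution is $\gamma$-separable.

Let $x$ be one of the $dt-1$ points. It is absent from the sample with probability $(1-1/(m+1))^m\ge1/e$. Condition on sample points that avoid $x$, and on the values of $f$ at all points other than $x$. Then $f(x)$ is uniform on a set of at least two categories, and it is independent of $\hat f(x)$. The algorithm thus errs at $x$ with conditional probability at least $1/2$. Summing over $x$ bounds the average risk from below, and hence the worst risk. ■

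### 5.2 The Other $\gamma$-$\Psi$-dimensions

A richer family $\Psi$ assigns a larger dimension to the class of Theorem 12. It then does the same for classes that are easy to learn.

**Theorem 13** *Let $d$, $t$, $Q$ and $\mathcal G$ be as in Theorem 12. Let $\Psi$ be any family containing a map that takes both values $1$ and $-1$. There is a finite class $\mathcal G'$ with values in $[-1,1]^Q$ such that, for every $\gamma\in(0,1/2]$ and every $m\ge1$,*
$$\Psi\text{-dim}(\Delta\mathcal G',\gamma)\ge\Psi\text{-dim}(\Delta\mathcal G,\gamma)\qquad\text{and}\qquad\mathcal E_m(\mathcal G',\gamma)\le\frac{11d}{m+1}.$$

**Proof** By Lemma 4, we may work with $\Psi$-dimensions. Only the maps that take both values $1$ and $-1$ matter. Let $B$ be the largest cardinality of a set $\psi^{-1}(1)$ or $\psi^{-1}(-1)$ among them, and let $h=\lfloor\log_2(B+1)\rfloor\ge1$.

Suppose that $\mathcal F_{t,2}$ $\Psi$-shatters $n\ge1$ points. The $2^n$ witnessing patterns use at most $2B$ categories at each point, and their Natarajan dimension is at most one. Lemma 17 gives
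$$2^n\le1+n\binom{2B}2\le2nB^2.$$
Since $n\le2^{(n+1)/2}$ and $B<2^{h+1}$, it follows that $n\le3+4\log_2B\le11h$. Summing over the blocks, $\Psi\text{-dim}(\Delta\mathcal G,\gamma)\le11dh$.

For the easy class, we use an example of Daniely et al. (2015). Take a map $\psi$ attaining $B$. Let $L$ be a set of $B$ categories on which $\psi$ has one sign, and let $k$ be a category on which it has the opposite sign. Assign a distinct category $l_S\in L$ to each nonempty $S\subset[\![1,h]\!]$. Let $f_S$ equal $l_S$ on $S$ and $k$ elsewhere, and let $f_\emptyset$ be constant and equal to $k$. These functions $\Psi$-shatter $[\![1,h]\!]$. The product $\mathcal F'$ of $11d$ copies of this class thus has $\Psi$-dimension $11dh$. Set $\mathcal G'=\mathcal G_{\mathcal F'}$.

On each block, predict with $f_S$ if a category $l_S$ has been observed there, and predict $k$ otherwise. If $\pi$ is the mass of the true set $S$, the block contributes $\pi(1-\pi)^m\le1/(m+1)$ to the risk. ■

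### 5.3 Discussion

The following complement limits the room for improving Theorem 12. Its proof, given in Appendix B, is a short counting argument in the spirit of the doubly exponential bound of Constantinescu et al. (2019) for flag complexes.

**Proposition 14** *A pseudo-cube with $Q\ge2$ categories and Natarajan dimension at most $d$, where $d\ge1$, has dimension at most $D=8d+4d\ln\log_2Q$. Consequently, if $\text{N-dim}(\Delta\mathcal G,\gamma)\le d$, then $\mathcal E_m(\mathcal G,\gamma)\le CD/(m+1)$ for an absolute constant $C$.*

**Remark 15** *Large primes show that allowing a list of predictions (Charikar and Pabbaraju, 2023) does not help. Let $f$ be uniform on $\mathcal F_{t,q}$. By Lemma 8, even when $f$ is known at all the other points, a list of $K$ categories contains $f(j)$ with probability at most $K/q$. For fixed $t$ and $Q=q^{N_t}$, lists must therefore have size polynomial in $Q$ to succeed with constant probability at an unseen point, although the Natarajan dimension is one.*

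## 6. The Associated Simplicial Complex

Brukhim et al. (2022) deduced their pseudo-cubes from certain simplicial complexes. We now go in the opposite direction.

Let $K_{t,q}$ be the complex whose facets are the sets $\{(j,f_w(j)):1\le j\le t\}$. A complex is *flag* if every set of pairwise adjacent vertices is a face. An *induced square* is a cycle of length four without a chord.

**Theorem 16** *For every $t\ge2$ and every prime $q$, the complex $K_{t,q}$ has dimension $t-1$ and at most $tq^{N_t}$ vertices. It is flag and has no induced square. Moreover, $H_{t-1}(K_{t,2};\mathbb F_2)\ne0$.*

**Proof** The dimension and the number of vertices follow from the definition and (1). The facet of the empty word consists of the vertices $o_j=(j,0)$.

*Step 1: the automorphisms act transitively on the facets.* In a placement of $\rho$ in a concatenation $w'w$, the set of vertices placed in $w$ is either empty or a subtree $\sigma$ containing the root. Hence
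$$c_\rho(w'w)=c_\rho(w')+\sum_\sigma c_\sigma(w)\prod_{\rho'}c_{\rho'}(w'),$$
where $\rho'$ ranges over the rooted components of $\rho\setminus\sigma$. The term $\sigma=\rho$ is $c_\rho(w)$, and the other trees $\sigma$ are smaller, with the same root color. For fixed $w'$, the vector $f_{w'w}(j)$ is thus the image of $f_w(j)$ under a unitriangular affine bijection of $\mathbb F_q^{\mathcal R_j}$. These bijections map facets injectively to facets, and so permute them. They define a color-preserving automorphism that sends $\{o_1,\dots,o_t\}$ to the facet of $w'$.

*Step 2: a vertex $(j,y)$ shares a facet with $o_a$ if and only if $y_\rho=0$ for every $\rho\in\mathcal R_j$ containing the color $a$.* Suppose that $f_w(j)=y$ and $f_w(a)=0$. Apply (3) to such a tree $\rho$, with $u$ its root and $v$ a vertex of color $a$. For $r\le\ell$, we have $B_r\in\mathcal R_a$, so the term vanishes. The last term gives $y_\rho=0$.

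Conversely, erasing the letter $a$ from a word sets to zero the coordinates of the trees containing $a$, and leaves the others unchanged. Applied to a word $w$ with $f_w(j)=y$, this produces the required facet.

*Step 3: the complex is flag.* We argue by induction on the size of a set of pairwise adjacent vertices. By the induction hypothesis and Step 1, we may assume that all of them but one are of the form $o_a$. Let $(j,f_w(j))$ be the last one. By Step 2, erasing all these letters $a$ from $w$ does not change $f_w(j)$. The facet of the resulting word contains the whole set.

*Step 4: there is no induced square.* By Step 1, we may assume that an induced square has the consecutive vertices $(j,y)$, $(i,z)$, $o_a$, $o_b$.

The vertex $(j,y)$ shares a facet with $o_b$ but not with $o_a$. By Step 2, $y$ vanishes on all the trees containing $b$, and $y_\alpha\ne0$ for some $\alpha\in\mathcal R_j$ containing $a$. This tree $\alpha$ cannot contain $b$. Symmetrically, $z$ vanishes on all the trees containing $a$, and $z_\beta\ne0$ for some $\beta\in\mathcal R_i$ that contains $b$ but not $a$.

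Join a vertex of color $a$ in $\alpha$ to a vertex of color $b$ in $\beta$. The resulting tree is admissible by Lemma 6. Apply (3) to it, with $u$ and $v$ the roots of $\alpha$ and $\beta$, and with a word such that $f_w(j)=y$ and $f_w(i)=z$. The new edge lies on the path from $u$ to $v$, say with index $r_0$. For $r>r_0$, the tree $A_r$ contains $b$, so $y_{A_r}=0$. For $r<r_0$, the tree $B_r$ contains $a$, so $z_{B_r}=0$. Only the term $r_0$ remains. It gives $y_\alpha z_\beta=0$, a contradiction.

*Step 5: homology.* Let $q=2$. The trees $\rho'$ in (2) have root colors other than $j$. Therefore $f_w\mapsto f_{wj}$ is a well-defined involution. It has no fixed point and changes only the value at $j$. Every face of dimension $t-2$ thus lies in an even number of facets, and the sum of all the facets is a nonzero cycle of top dimension. ■

The erasing maps of Step 2 play the role of the retractions used by Januszkiewicz and Świątkowski (2003).

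The standard correspondences recalled in Constantinescu et al. (2019) translate Theorem 16 as follows. The right-angled Coxeter group with nerve $K_{t,2}$ is hyperbolic and has virtual cohomological dimension $t$. The Stanley–Reisner ring of $K_{t,2}$ over $\mathbb F_2$ has regularity $t$, while its ideal is generated by quadrics and has linear first syzygies. The number of generators of the group, and of variables of the ring, is at most $tQ_t$.

## 7. Conclusions and Open Questions

For fixed margin Natarajan dimension $d$, large $Q$ and large $m$, the worst possible minimax risk on separable problems lies between constant multiples of
$$\frac{d\log\log\log Q}{m}\qquad\text{and}\qquad\frac{d\log\log Q}{m}.$$
The lower bound applies to every algorithm, and changing the family $\Psi$ does not give a dimension that tracks the risk more closely. Its proof uses only a finite family of colored trees and one summation identity.

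We have not determined which of the two bounds is nearer the truth. The third exponential in $Q_t$ arises because each join needs its own coordinates, so that their number is roughly squared with each additional color. Reaching $\log\log Q$ by this method would require one coordinate to serve many joins while preserving (3).

## Appendix A. Technical Lemmas

**Lemma 17 (Haussler and Long, 1995)** *If a class $\mathcal F$ on $n$ points takes at most $k$ values at each point and has Natarajan dimension at most $d$, then*
$$|\mathcal F|\le\sum_{i=0}^d\binom ni\binom k2^i .$$

The next lemma combines the one-inclusion method of Daniely and Shalev-Shwartz (2014) with the density bound of Pabbaraju (2026), which builds on Hanneke et al. (2026). It is used only for the second assertion of Proposition 14.

**Lemma 18** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a finite class on a finite set $S$, and suppose that no restriction of $\mathcal F$ contains a pseudo-cube of dimension greater than $D$. Then there is a rule predicting $f(x)$ from the restriction of $f$ to $S\setminus\{x\}$ which, for every $f\in\mathcal F$, errs on at most $CD$ points $x$.*

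## Appendix B. Proof of Proposition 14

Let $\mathcal F$ be a pseudo-cube of dimension $n>8d$ and Natarajan dimension at most $d$. Fixing the value at one point gives a pseudo-cube of dimension $n-1$, whose Natarajan dimension is still at most $d$. At least two values occur at each point, so induction gives $|\mathcal F|\ge2^n$.

Let $k\le Q$ be the largest number of values taken at a point. Since $ex/2\le2^{x/2}$ for $x\ge8$, Lemma 17 gives
$$|\mathcal F|\le\Big(\frac{en}{2d}\Big)^dk^{2d}\le2^{n/2}k^{2d}\le|\mathcal F|^{1/2}k^{2d}.$$
Thus $|\mathcal F|\le k^{4d}\le Q^{4d}$. Moreover, fixing the least frequent value at a point with $k$ values leaves at most $|\mathcal F|/k\le|\mathcal F|^{1-1/(4d)}$ functions.

After $n-8d$ such steps, we reach a pseudo-cube of dimension $8d$, which has at least $2^{8d}$ elements. Therefore
$$8d\le e^{-(n-8d)/(4d)}\cdot4d\log_2Q,$$
and $n\le D$ follows.

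Now let $\text{N-dim}(\Delta\mathcal G,\gamma)\le d$. Let $S$ be the set formed by the sample points and the test point. Let $\mathcal F$ consist of the labelings of $S$ that some $g\in\mathcal G$ realizes with margin at least $\gamma$ at every point. Taking zero biases in Definition 2 shows that $\text{N-dim}(\mathcal F)\le d$, so Lemma 18 applies.

If the test point belongs to the sample, return its observed category. Otherwise, use the rule of Lemma 18. The $m+1$ points are exchangeable, so the probability of error is at most $CD/(m+1)$. ■

## References

S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P.M. Long. Characterizations of learnability for classes of $\{0,\ldots,n\}$-valued functions. *Journal of Computer and System Sciences*, 50, 1995.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

J.C. Butcher. An algebraic theory of integration methods. *Mathematics of Computation*, 26, 1972.

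M. Charikar and C. Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65, 1957.

A. Constantinescu, T. Kahle, and M. Varbaro. Linear syzygies, hyperbolic Coxeter groups and regularity. *Compositio Mathematica*, 155, 2019.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16, 2015.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

M. Gubinelli. Ramification of rough paths. *Journal of Differential Equations*, 248, 2010.

Y. Guermeur. VC theory of large margin multi-category classifiers. *Journal of Machine Learning Research*, 8:2551–2594, 2007.

Y. Guermeur. Combinatorial and structural results for $\gamma$-$\Psi$-dimensions. arXiv:1809.07310, 2020.

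S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

D. Haussler and P.M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71, 1995.

T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Commentarii Mathematici Helvetici*, 78, 2003.

W. Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. *Mathematische Annalen*, 111, 1935.

D. Osajda. A construction of hyperbolic Coxeter groups. *Commentarii Mathematici Helvetici*, 88, 2013.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
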